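\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vj}{\mathbf{j}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mA}{\mathbf{A}}
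\newcommand{\eps}{\epsilon}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\UPP}{\mathsf{UPP}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\title{Intersections of Two Halfspaces Require\\ Exponentially Many Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning algorithms map each example to a vector of features and then fit a linear classifier. The number of features this takes is the \emph{dimension complexity}, or \emph{sign-rank}, of the concept class. For intersections of two halfspaces, low-degree monomials have long been known to fail, but the best lower bound for arbitrary features was only quasi-polynomial (Bun, Mande and Thaler, ICALP'19).

We prove that intersections of two halfspaces in $\R^d$ have dimension complexity $2^{\Omega(d)}$. We also determine how much a margin helps: with margin $2^{-L}$, where $\log d\le L\le d$, the dimension complexity is $(2d/L)^{\Theta(L)}$. The first bound is an instance of a general theorem on concepts of low intrinsic dimension. For every fixed link function $G:\R^k\to\{\pm1\}$ whose decision boundary has measure zero, the class $\{\x\mapsto G(\mW\x)\}$ has dimension complexity $d^{\Theta(r)}$ if $G$ is a polynomial threshold function of minimal degree $r$, and at least $2^{\Omega(d)}$ if $G$ is not a polynomial threshold function.

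As a consequence, the unbounded-error communication class $\UPP^{cc}$ is not closed under intersection. There are two explicit problems on $N$-bit inputs, each of cost $O(\log N)$, whose conjunction has cost $\Omega(\sqrt N)$. The previous record was $\Omega(\log^2N)$.
\end{abstract}

\section{Introduction}

A standard way to learn a concept class is to make it linear. One fixes a feature map $\phi$ under which every concept becomes a halfspace, and then runs linear programming or regression on the transformed examples. With monomials as features, this recipe gives the classical algorithms for DNF formulas~\cite{KS04}, for intersections of halfspaces with small weights or a margin~\cite{KOS04,KS08}, and for agnostic learning~\cite{KKMS08}. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos~\cite{CKKMS24} used it to learn a broad family of concepts of low intrinsic dimension in a smoothed model, and obtained new algorithms for intersections of halfspaces with a margin. In these algorithms for intersections, the number of features blows up as the margin or the smoothing parameter tends to zero. It is natural to ask whether this is the fault of the monomials.

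\paragraph{Learning with Arbitrary Features}
To study this question we place no restriction on the features. They need not be continuous, bounded, or efficiently computable. We write $\Ball_d$ for the unit ball of $\R^d$, and we say that $\x$ has \emph{margin $\gamma$} for a concept $f$ if $f$ is constant on the closed ball of radius $\gamma$ around $\x$.

\begin{definition}[Dimension Complexity]\label{def:dc}
Let $\F$ be a class of concepts $f:\R^d\to\{\pm1\}$. Its dimension complexity $\dc(\F)$ is the least $R$ for which there is a map $\phi:\Ball_d\to\R^R$ with the following property. For every $f\in\F$ there is a vector $\psi_f\in\R^R$ such that
\begin{equation}\label{eq:represent}
f(\x)\,\langle\phi(\x),\psi_f\rangle>0
\end{equation}
for all $\x\in\Ball_d$ outside a set of Lebesgue measure zero, which may depend on $f$. The quantity $\dc_\gamma(\F)$ is defined in the same way, with \eqref{eq:represent} required at every $\x\in\Ball_d$ that has margin $\gamma$ for $f$.
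\end{definition}

On a finite domain we require \eqref{eq:represent} at every point. The dimension complexity is then the \emph{sign-rank} of the matrix $(f(\x))_{\x,f}$, that is, the least rank of a real matrix with the same signs. See \cite{BES02,KMS20} for its role in learning theory.

\paragraph{The Case of Two Halfspaces}
A halfspace needs $d+1$ features, and the parity of two halfspaces needs $O(d^2)$. The first case that is not understood is the class $\Htwo$ of intersections of two halfspaces. Minsky and Papert~\cite{MP69} showed that monomials of bounded degree cannot represent it. After work of O'Donnell and Servedio~\cite{OS10}, Sherstov~\cite{She13a,She13b} proved that degree $\Omega(d)$ is needed even on the hypercube. Much less is known about other features. Exponential lower bounds were available only when the number of halfspaces grows polynomially~\cite{KSh07,RS10}. For two halfspaces the best bound was $d^{\Omega(\log d)}$, due to Bun, Mande and Thaler~\cite{BMT21}. This left room for a quasi-polynomial algorithm based on a better choice of features.
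\begin{center}
\emph{Can some feature map linearize intersections of two halfspaces, or any other concepts of low intrinsic dimension, much more efficiently than polynomials do?}
\end{center}
We show that the answer is no.

\subsection{Our Results}

\paragraph{Measure of Complexity: Threshold Degree}
A concept of intrinsic dimension $k$, also called a multi-index model, applies a link function to $k$ linear forms. Our bounds depend on a single parameter of the link function.

\begin{definition}[Link Functions and Threshold Degree]\label{def:link}
A point is \emph{regular} for $G:\R^k\to\{\pm1\}$ if $G$ is constant on a neighborhood of it. We call $G$ a \emph{link function} if almost every point is regular. For $d\ge k$ we set
\[
\F_G=\{\x\mapsto G(\mW\x)\;:\;\mW\in\R^{k\times d}\text{ has rank }k\}.
\]
The \emph{threshold degree} $r(G)$ is the least degree of a polynomial $q$ with $Gq>0$ almost everywhere. If there is no such polynomial, then $r(G)=\infty$.
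\end{definition}

Halfspaces have threshold degree $1$, and slabs and balls have threshold degree $2$. The link function of an intersection of two halfspaces is $\AND:\R^2\to\{\pm1\}$, which equals $1$ exactly on the open positive quadrant. It has $r(\AND)=\infty$; see Lemma~\ref{lem:quadrant}.

\subsubsection{Main Results: Polynomials Are Optimal Features}

Our first result shows that the threshold degree of the link function governs all feature maps.

\begin{theorem}[Low Intrinsic Dimension]\label{thm:general}
Let $G:\R^k\to\{\pm1\}$ be a link function and let $d\ge k$. For every integer $1\le m\le r(G)$,
\[
\dc(\F_G)\ \ge\ \frac16\Big(\frac{d}{2^{17}k^3m}\Big)^{m/2}.
\]
If $r=r(G)$ is finite, then $\dc(\F_G)\le\binom{d+r}{r}$.
\end{theorem}

For a fixed link function there are thus only two possibilities. If $r(G)$ is finite, then no feature map improves on the monomials by more than a square root, up to constant factors. If $r(G)$ is infinite, then taking $m=\lfloor d/(2^{19}k^3)\rfloor$ shows that every feature map has dimension at least $2^m/6$. In particular,
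\[
\dc(\Htwo)\ \ge\ 2^{\Omega(d)}.
\]

Our second result shows that this bound needs only $O(d)$ bits of precision, and gives the tradeoff for larger margins. All logarithms are in base $2$.

\begin{theorem}[Two Halfspaces with Margin]\label{thm:margin}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. If $L$ is an integer with $\log d\le L\le d$ and $\gamma=2^{-L}$, then
\[
(2d/L)^{cL}\ \le\ \dc_\gamma(\Htwo)\ \le\ (2d/L)^{40L}.
\]
\end{theorem}

For example, $\dc_\gamma(\Htwo)=d^{\Theta(\log(1/\gamma))}$ whenever $2^{-d^{0.99}}\le\gamma\le1/d$. The upper bound is the known construction from rational approximation~\cite{New64,BRS95,KOS04}, and the lower bound is our contribution.

It is instructive to compare these bounds with recent algorithms. Alman, Patel and Servedio~\cite{APS26} PAC learn $\Htwo$ under every distribution in time $2^{\widetilde O(\sqrt d)}$, and a subsequent preprint~\cite{Two26} improves this to $2^{O(\sqrt d)}$. Both algorithms adapt to the geometry of the sample. By our results, no learner that linearizes $\Htwo$ by writing down a fixed set of features can match these running times. We stress that we do \emph{not} prove hardness for unrestricted learners.

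\subsubsection{Applications}

\paragraph{Unbounded-Error Communication}
In the model of Paturi and Simon~\cite{PS86}, two players with private randomness must compute $F(x,w)$ with probability strictly greater than $1/2$. The cost $\UPP(F)$ is the logarithm of the sign-rank of $F$, up to an additive constant~\cite{PS86}. The class $\UPP^{cc}$ of Babai, Frankl and Simon~\cite{BFS86} consists of the problems of polylogarithmic cost. Its Turing machine counterpart $\mathsf{PP}$ is closed under intersection, by a celebrated theorem of Beigel, Reingold and Spielman~\cite{BRS95}. Whether the same is true of $\UPP^{cc}$ has been a well-known open problem~\cite{GPW18,BMT21}. The strongest prior result is that a conjunction can raise the cost from $O(\log N)$ to $\Theta(\log^2N)$~\cite{BMT21}, which is still polylogarithmic.

\begin{corollary}[$\UPP^{cc}$ Is Not Closed under Intersection]\label{cor:upp}
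There are explicit total functions $F_1,F_2:\{0,1\}^N\times\{0,1\}^N\to\{\pm1\}$ such that $\UPP(F_1)$ and $\UPP(F_2)$ are $O(\log N)$, while $\UPP(F_1\wedge F_2)=\Omega(\sqrt N)$.
\end{corollary}

\paragraph{Learning over the Hypercube}
Our lower bound does not rely on real-valued examples.

\begin{corollary}[Boolean Halfspaces]\label{cor:cube}
Let $N$ be sufficiently large and let $16\log N\le L\le\sqrt N$. Consider the intersections of two halfspaces over $\{0,1\}^N$ whose weights and thresholds are integers of magnitude at most $2^L$. This class has dimension complexity at least $(2N/L^2)^{\Omega(L)}$. For $L=\sqrt N$ the bound is $2^{\Omega(\sqrt N)}$.
\end{corollary}

For $L\le N^{0.49}$ this matches the upper bound $N^{O(L)}$ of Klivans, O'Donnell and Servedio~\cite{KOS04}. At $L=\Theta(\log N)$ it agrees with the bound of~\cite{BMT21}.

\paragraph{Smoothed Learning}
In the model of~\cite{CKKMS24}, a learner for $\Htwo$ competes with
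\[
\opt_\sigma=\inf_{f\in\Htwo}\ \pr_{(\x,y)\sim D,\ \z\sim\mathcal N(0,\mathbf I)}\big[f(\x+\sigma\z)\ne y\big].
\]
The algorithms of that work are based on $L_1$ regression. For small $\sigma$, we show that a set of features that is fixed in advance and not very large can have exactly zero correlation with the label, even when there is no label noise.

\begin{corollary}[Failure of Convex Surrogates]\label{cor:smoothed}
Let $c,d,L,\gamma$ be as in Theorem~\ref{thm:margin}, and let $\phi:\Ball_d\to\R^R$ be any map with $R<(2d/L)^{cL}$. Then there is a distribution $D$ on $\Ball_d\times\{\pm1\}$, labeled by a concept in $\Htwo$, such that
\[
\E_{(\x,y)\sim D}[y\,\phi(\x)]=0
\qquad\text{and}\qquad
\opt_\sigma\le2e^{-\gamma^2/(2\sigma^2)}\ \text{ for all }\sigma>0.
\]
Consequently $\E_D[\ell(y\langle\phi(\x),\psi\rangle)]\ge\ell(0)$ for every convex loss $\ell$ and every $\psi\in\R^R$.
\end{corollary}

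The same conclusion holds for a learner that uses the data to choose from a fixed list of feature maps of total dimension less than $(2d/L)^{cL}$, since the maps can be concatenated.

\subsection{Technical Overview}

We sketch the argument for two halfspaces. Let an example be a pair $\x=(\x_1,\x_2)$ of unit vectors in $\R^n$, and let a concept be another such pair $\w=(\w_1,\w_2)$. The label is $\AND(u_1,u_2)$, where $u_i=\x_i\cdot\w_i$. Suppose that a kernel $M(\x,\w)$ of rank $R$ has these signs. By Forster's theorem~\cite{For02} we may assume that $M$ is an inner product of vectors of norm at most one, and that $\E[M^2]\gtrsim1/R$ for independent uniform $\x$ and $\w$. It remains to show that $\E[M^2]$ is exponentially small.

The established route to such a bound is due to Razborov and Sherstov~\cite{RS10} and is the one taken in~\cite{BMT21}. It requires a distribution that makes the label orthogonal to all low-degree polynomials and is also spread over most of the domain. Such a distribution is hard to come by here. What defeats low-degree polynomials is the behavior of $\AND$ extremely close to the corner $u_1=u_2=0$, and a random pair $(\x,\w)$ almost never lands there. We instead carry the information from the corner to typical points using Taylor's theorem.

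\paragraph{Averaging Makes Arbitrary Features Smooth}
Let $Q(u_1,u_2)$ be the average of $M$ over all pairs with the given inner products. Although the features are arbitrary, $Q$ has about $n/2$ continuous derivatives on $[-1/2,1/2]^2$, and its Taylor coefficients of order $\ell$ are at most $2^{O(\ell)}$. The reason is that $Q$ is an absolutely convergent combination of Legendre polynomials, as in Schoenberg's theory of positive definite kernels~\cite{Sch42}, and in high dimension these polynomials have bounded derivatives near $0$ \emph{uniformly in their degree}. The same kind of automatic regularity of spherical averages underlies Lafforgue's strong property~(T)~\cite{Laf08}.

\paragraph{The Corner Forces Flatness}
The function $Q$ is nonnegative on one quadrant and nonpositive on the other three. If its Taylor expansion at the origin had a first nonzero homogeneous part, that polynomial would have the same sign pattern. But a homogeneous polynomial is even or odd, so comparing opposite quadrants shows that it vanishes on a quadrant, and hence everywhere. Thus $Q$ vanishes at the origin to order about $n/2$. Typical inner products are small, so $|\E[M]|=|\E[Q]|\le2^{-\Omega(n)}$. The kernel $M+M^2$ has the same signs as $M$, so the same bound holds for it. Subtracting gives $\E[M^2]\le2^{-\Omega(n)}$.

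\paragraph{Keeping Track of the Margin}
With a margin we cannot approach the corner, and we only know the sign of $Q$ at finitely many scales. We show that $O(K)$ scales already force the Taylor coefficients of order below $K/2$ to be negligible. The key point is that on a geometric grid with $O(K)$ scales, every polynomial of degree less than $K$ is somewhere dominated by a single monomial, and no monomial has the sign pattern of $\AND$.

\section{Preliminaries and Notation}

\paragraph{Notation}
We write $[H]=\{1,\dots,H\}$ and $\Sph^{n-1}$ for the unit sphere of $\R^n$. For a multi-index $\alpha$ we use the usual notation $|\alpha|$, $\alpha!$, $\vu^\alpha$ and $\partial^\alpha$. For a polynomial $q$ we let $\|q\|$ be the sum of the absolute values of its coefficients. The space $\X=(\Sph^{n-1})^k$ carries the uniform probability measure. For $\x,\w\in\X$ we put
\[
\vu(\x,\w)=(\x_1\cdot\w_1,\dots,\x_k\cdot\w_k)\in[-1,1]^k.
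\]
Unless we say otherwise, $\x$ and $\w$ are independent and uniform. For $u=\x_1\cdot\w_1$ and an integer $m\ge1$ we have $\E[u^{2m}]=\prod_{i=1}^m\frac{2i-1}{n+2i-2}\le(m/n)^m$. By the Cauchy--Schwarz and Minkowski inequalities,
\begin{equation}\label{eq:moment}
\E\big[\|\vu(\x,\w)\|_1^m\big]\le(k^2m/n)^{m/2}.
\end{equation}
We make no attempt to optimize constants.

\paragraph{Spherical Harmonics}
Let $P_{j,n}$ be the Legendre (Gegenbauer) polynomial of degree $j$ in dimension $n\ge3$, normalized so that $P_{j,n}(1)=1$. The following facts are classical; see \cite[Chapter~2]{AH12}.

\begin{fact}\label{fact:harmonics}
The space $L^2(\Sph^{n-1})$ is the orthogonal sum of the spaces $\mathcal Y_j$ of spherical harmonics of degree $j\ge0$. Moreover, for $u\in[-1,1]$:
\begin{enumerate}
\item If $h\in\mathcal Y_j$, then the average of $h$ over $\{\x:\x\cdot\w=u\}$ is $P_{j,n}(u)\,h(\w)$.
\item $P_{j,n}(u)=\E[(u+\mathrm i\sqrt{1-u^2}\,Z)^j]$, where $Z$ has density proportional to $(1-z^2)^{(n-4)/2}$ on $(-1,1)$. In particular $|P_{j,n}(u)|\le1$.
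\item $P_{j,n}'=\frac{j(j+n-2)}{n-1}P_{j-1,n+2}$ for $j\ge1$.
\end{enumerate}
\end{fact}

\paragraph{Forster's Theorem}
We use it in the following form.

\begin{fact}[\cite{For02}]\label{fact:forster}
Let $N\ge R$, and let $\vv_1,\dots,\vv_N\in\R^R$ be such that every $R$ of them are linearly independent. Then there is an invertible matrix $\mA$ for which the unit vectors $\widehat\vv_i=\mA\vv_i/\|\mA\vv_i\|_2$ satisfy $\sum_i\widehat\vv_i\widehat\vv_i^{\top}=(N/R)\,\mathbf I$.
\end{fact}

\section{Lower Bounds for Arbitrary Feature Maps}

Section~\ref{sec:avg} proves that spherical averages are smooth. Section~\ref{sec:lift} uses this to turn lower bounds against polynomials into lower bounds against all features. We then prove Theorem~\ref{thm:general} in Section~\ref{sec:general} and the lower bound of Theorem~\ref{thm:margin} in Section~\ref{sec:two}.

\subsection{Smoothness of Spherical Averages}\label{sec:avg}

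For $\vu\in[-1,1]^k$, let $\mu_\vu$ be the following distribution on pairs $(\x,\w)$. Draw $\w\in\X$ uniformly, and then draw each $\x_i$ independently and uniformly from the unit vectors with $\x_i\cdot\w_i=u_i$. By rotation invariance, both marginals of $\mu_\vu$ are uniform, and $\mu_\vu$ is the conditional law of an independent pair given $\vu(\x,\w)=\vu$.

We need a bound on derivatives that does not depend on the degree. Its proof is a short calculation, given in Appendix~\ref{app:legendre}. From now on we fix $B=2^8$.

\begin{lemma}[Derivatives of Legendre Polynomials]\label{lem:legendre}
For all $j\ge0$, all $0\le\ell\le(n-3)/2$ and all $|u|\le1/2$, we have $|P_{j,n}^{(\ell)}(u)|\le\ell!\,B^\ell$.
\end{lemma}

We call $M:\X\times\X\to\R$ a \emph{unit kernel} if $M(\x,\w)=\langle\phi(\x),\psi(\w)\rangle$ for Borel maps $\phi,\psi$ into the unit ball of a Euclidean space of any finite dimension.

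\begin{lemma}[Averages of Unit Kernels]\label{lem:avg}
Let $M$ be a unit kernel, let $Q(\vu)=\E_{\mu_\vu}[M]$, and let $1\le K\le(n-3)/2$. There are real numbers $(a_\alpha)_{|\alpha|<K}$ such that, for every $1\le m\le K$,
\begin{equation}\label{eq:taylor}
\Big|Q(\vu)-\sum_{|\alpha|<m}a_\alpha\vu^\alpha\Big|\le(B\|\vu\|_1)^m
\qquad\text{for all }\vu\in[-\tfrac12,\tfrac12]^k.
\end{equation}
\end{lemma}

\begin{proof}
For $\vj=(j_1,\dots,j_k)$, let $\phi_\vj$ and $\psi_\vj$ be the coordinatewise projections of $\phi$ and $\psi$ onto $\mathcal Y_{j_1}\otimes\dots\otimes\mathcal Y_{j_k}$. Put $c_\vj=\E_\w[\langle\phi_\vj(\w),\psi_\vj(\w)\rangle]$. By Cauchy--Schwarz and Parseval,
\[
\sum_\vj|c_\vj|\le\|\phi\|_{L^2}\|\psi\|_{L^2}\le1.
\]
Fix $\vu$. The operator that maps $h$ to the function $\w\mapsto\E_{\mu_\vu}[h(\x)\mid\w]$ is a contraction on $L^2(\X)$, because $\mu_\vu$ has uniform marginals. By Fact~\ref{fact:harmonics}(1), it acts on $\mathcal Y_{j_1}\otimes\dots\otimes\mathcal Y_{j_k}$ as multiplication by $\prod_iP_{j_i,n}(u_i)$. Hence, for every $\vu$,
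\[
Q(\vu)=\sum_\vj c_\vj\prod_{i=1}^kP_{j_i,n}(u_i).
\]
By Lemma~\ref{lem:legendre}, all termwise derivatives of this series of order at most $K$ converge uniformly on $[-1/2,1/2]^k$. So $Q$ is $K$ times continuously differentiable there, and $|\partial^\alpha Q|\le\alpha!\,B^{|\alpha|}$ for $|\alpha|\le K$. Set $a_\alpha=\partial^\alpha Q(0)/\alpha!$. By Taylor's theorem, the left side of \eqref{eq:taylor} is at most $B^m\sum_{|\alpha|=m}|\vu^\alpha|\le(B\|\vu\|_1)^m$.
\end{proof}

\subsection{From Polynomials to Arbitrary Features}\label{sec:lift}

The input to our method is a finite labeled set on which every nonzero low-degree polynomial makes a noticeable mistake.

\begin{definition}[Obstruction]\label{def:obstruction}
A \emph{$(K,\kappa)$-obstruction} is a finite set $Y\subseteq\{\y\in\R^k:\|\y\|_1\le1\}$ with labels $g:Y\to\{\pm1\}$ such that every polynomial $q$ of degree less than $K$ satisfies
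\[
\max_{\y\in Y}\big(-g(\y)\,q(\y)\big)\ \ge\ \|q\|/\kappa.
\]
\end{definition}

The next proposition is the core of the paper. It says that fitting a sufficiently small copy of an obstruction requires many features.

\begin{proposition}[Lifting an Obstruction]\label{prop:lift}
Let $(Y,g)$ be a $(K,\kappa)$-obstruction in $\R^k$. Let $1\le m\le K\le(n-3)/2$ and $0<\rho\le1/2$. Suppose that $a,b:\X\to\R^R$ are Borel maps with finite range such that
\begin{equation}\label{eq:signs}
g(\y)\,\langle a(\x),b(\w)\rangle>0\qquad\text{whenever }\y\in Y\text{ and }\vu(\x,\w)=\rho\y.
\end{equation}
Then $R\ge1/(6\eps)$, where
\[
\eps=\kappa B^K\rho^{K-m+1}+\big(B^2k^2m/n\big)^{m/2}.
\]
\end{proposition}

\begin{proof}
Call a unit kernel $M$ \emph{consistent} if $g(\y)M(\x,\w)\ge0$ whenever $\y\in Y$ and $\vu(\x,\w)=\rho\y$.

\medskip\noindent\emph{Step 1: every consistent unit kernel has $|\E[M]|\le\eps$.}
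Let $Q$ and $a_\alpha$ be as in Lemma~\ref{lem:avg}. Averaging over $\mu_{\rho\y}$ gives $g(\y)Q(\rho\y)\ge0$ for all $\y\in Y$. Consider the polynomial $q(\y)=\sum_{|\alpha|<K}a_\alpha\rho^{|\alpha|}\y^\alpha$. By \eqref{eq:taylor} at order $K$, we have $-g(\y)q(\y)\le(B\rho)^K$ on $Y$. Since $(Y,g)$ is an obstruction,
\[
\sum_{|\alpha|<K}|a_\alpha|\rho^{|\alpha|}=\|q\|\le\kappa(B\rho)^K,
\qquad\text{and so}\qquad
\sum_{|\alpha|<m}|a_\alpha|\le\kappa B^K\rho^{K-m+1}.
\]
Now \eqref{eq:taylor} at order $m$ gives
\[
|Q(\vu)|\le\kappa B^K\rho^{K-m+1}+(B\|\vu\|_1)^m
\]
on $[-1/2,1/2]^k$. The same inequality holds on the rest of $[-1,1]^k$, where $|Q(\vu)|\le1\le B\|\vu\|_1$. Since $\E[M]=\E[Q(\vu(\x,\w))]$, the claim follows from \eqref{eq:moment}.

\medskip\noindent\emph{Step 2: every consistent unit kernel has $\E[M^2]\le3\eps$.}
Write $M=\langle\phi,\psi\rangle$. The function $M'=(M+M^2)/2$ is a unit kernel, given by the maps $(\phi,\phi\otimes\phi)/\sqrt2$ and $(\psi,\psi\otimes\psi)/\sqrt2$. It is consistent because $1+M\ge0$. By Step~1,
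\[
\E[M^2]=2\E[M']-\E[M]\le3\eps.
\]

\medskip\noindent\emph{Step 3: some consistent unit kernel has $\E[M^2]\ge1/(2R)$.}
The map $a$ takes finitely many values and the measure on $\X$ has no atoms. So, for a small enough $\eta>0$, we can choose disjoint Borel sets $X_1,\dots,X_N\subseteq\X$ of measure $\eta$ each, such that $a$ is constant on each of them, $N\ge R$, and $N\eta\ge1/2$.

Let $\vv_i$ be a small generic perturbation of the value of $a$ on $X_i$, so that every $R$ of the $\vv_i$ are linearly independent. Condition \eqref{eq:signs} consists of finitely many distinct strict inequalities. It therefore still holds with $\vv_i$ in place of $a(\x)$ for $\x\in X_i$. Also $b(\w)\ne0$ for every $\w$, since every $\w$ occurs in \eqref{eq:signs}. Take $\mA$ from Fact~\ref{fact:forster} and define
\[
\phi(\x)=\begin{cases}\mA\vv_i/\|\mA\vv_i\|_2&\text{if }\x\in X_i,\\0&\text{if }\x\notin X_1\cup\dots\cup X_N,\end{cases}
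\qquad\qquad
\psi(\w)=\frac{\mA^{-\top}b(\w)}{\|\mA^{-\top}b(\w)\|_2}.
\]
For $\x\in X_i$, the value $M(\x,\w)=\langle\phi(\x),\psi(\w)\rangle$ is a positive multiple of $\langle\vv_i,b(\w)\rangle$. For all other $\x$ it is zero. So $M$ is a consistent unit kernel. For every $\w$ we have $\E_\x[M(\x,\w)^2]=\eta N/R\ge1/(2R)$.

Steps 2 and 3 together give $1/(2R)\le3\eps$.
\end{proof}

\begin{remark}
Condition \eqref{eq:signs} constrains only a set of pairs of measure zero. Smoothness is what allows it to control $\E[M^2]$. For the same reason, it does not matter how the features behave on examples that violate the margin.
\end{remark}

\subsection{Concepts with Low Intrinsic Dimension}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We start with the upper bound. Suppose that $Gq>0$ almost everywhere and $\deg q=r$. If $\mW$ has rank $k$, then $G(\mW\x)q(\mW\x)>0$ for almost every $\x$. So the $\binom{d+r}{r}$ monomials of degree at most $r$ suffice.

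For the lower bound we may assume that $d>2^{17}k^3m$, since otherwise there is nothing to prove. Let $n=\lfloor d/k\rfloor$. Then $n\ge d/(2k)$ and $m\le(n-3)/2$.

\medskip\noindent\emph{Finding an obstruction.}
Let $q$ be a nonzero polynomial of degree less than $m$. There is a regular point $\y$ with $G(\y)q(\y)<0$. Otherwise, since $q$ vanishes only on a null set, we would have $Gq>0$ almost everywhere and $r(G)<m$. The condition $G(\y)q(\y)<0$ is open in $q$, and the set $\{q:\deg q<m,\ \|q\|=1\}$ is compact. Hence there is a finite set $Y$ of regular points such that $\max_{\y\in Y}(-G(\y)q(\y))$ is positive on this compact set. By continuity it is at least some $1/\kappa>0$ there. Rescaling the argument of $G$ changes neither $\F_G$ nor $r(G)$, so after adjusting $\kappa$ we may assume that $\|\y\|_1\le1$ on $Y$. Thus $(Y,G)$ is an $(m,\kappa)$-obstruction. Choose $\delta>0$ such that $G$ is constant on the closed $\delta$-ball around each point of $Y$.

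\medskip\noindent\emph{Discretizing the features.}
Let $\phi:\Ball_d\to\R^R$ represent $\F_G$, and fix $0<\rho\le1/2$. Embed $\X$ in $\Ball_d$ by $\iota(\x)=(\x_1,\dots,\x_k)/\sqrt k$, padded with zeros. For $\w\in\X$, let $\mW_\w$ be the matrix whose $i$th row is $\sqrt k\,\w_i/\rho$ on the $i$th block of coordinates and zero elsewhere. This matrix has rank $k$, and $\mW_\w\iota(\x)=\vu(\x,\w)/\rho$.

Partition $\X$ into finitely many Borel cells of diameter at most $\tau$, and choose a representative in each cell. Write $\bar\w$ for the representative of the cell of $\w$, and $f_{\bar\w}$ for the concept $\z\mapsto G(\mW_{\bar\w}\z)$. There are finitely many of these concepts, so \eqref{eq:represent} holds for all of them outside a single null set. For each cell, choose a point of $\Ball_d$ that avoids this null set and is within distance $\tau$ of the image of the cell under $\iota$. Write $p(\x)$ for the point chosen for the cell of $\x$. By uniform continuity, if $\tau$ is small enough then
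\[
\big\|\mW_{\bar\w}\,p(\x)-\vu(\x,\w)/\rho\big\|_2\le\delta\qquad\text{for all }\x,\w\in\X.
\]
So $f_{\bar\w}(p(\x))=G(\y)$ whenever $\y\in Y$ and $\vu(\x,\w)=\rho\y$. The maps $a(\x)=\phi(p(\x))$ and $b(\w)=\psi_{f_{\bar\w}}$ are constant on cells and satisfy \eqref{eq:signs}. Proposition~\ref{prop:lift} with $K=m$ gives
\[
\frac1{6R}\le\kappa B^m\rho+\Big(\frac{2^{17}k^3m}{d}\Big)^{m/2}.
\]
Since $\kappa$ does not depend on $\rho$, letting $\rho\to0$ completes the proof.
\end{proof}

\subsection{Two Halfspaces with Margin}\label{sec:two}

To control the margin we need an explicit obstruction for $\AND$. Geometric grids are the standard source of hard instances for this function~\cite{OS10,She13a}. The following short argument gives the value of $\kappa$ that we need. It looks for a point at which one monomial outweighs all the others, a property known as lopsidedness in the theory of amoebas~\cite{Pur08}.

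\begin{lemma}[An Obstruction for the Quadrant]\label{lem:quadrant}
Let $K\ge1$ and $H\ge4K$ be integers. Then the set $Y=\{(\pm32^{-s},\pm32^{-t}):s,t\in[H]\}$, labeled by $\AND$, is a $(K,\kappa)$-obstruction with $\kappa=2K^2\,32^{HK}$. In particular, $r(\AND)=\infty$.
\end{lemma}

\begin{proof}
Let $q=\sum_\alpha q_\alpha\y^\alpha$ be nonzero and of degree less than $K$. For $(s,t)\in\mathbb Z^2$, define the \emph{weight} of $\alpha$ at $(s,t)$ to be $|q_\alpha|\,32^{-\alpha_1s-\alpha_2t}$. Let $\beta(s,t)$ be the exponent of largest weight, with ties broken by a fixed order.

Fix $t$ and let $s$ increase. Comparing weights at two values of $s$ shows that the first coordinate of $\beta(s,t)$ does not increase. Two exponents with the same first coordinate have a ratio of weights that does not depend on $s$. So the first coordinate strictly decreases each time $\beta(s,t)$ changes, and there are at most $K-1$ changes. The same holds with the roles of $s$ and $t$ exchanged. Therefore at most $4(K-1)H<H^2$ points of $[H]^2$ have a lattice neighbor with a different value of $\beta$.

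Fix a point $(s,t)\in[H]^2$ at which $\beta=\beta(s,t)$ agrees with all four neighbors, and let $\lambda$ be the weight of $\beta$ there. Since $\beta$ also has the largest weight at $(s\pm1,t)$, the weight of any $\alpha$ at $(s,t)$ is at most $\lambda\,32^{-|\alpha_1-\beta_1|}$. Likewise it is at most $\lambda\,32^{-|\alpha_2-\beta_2|}$. There are at most $8i$ exponents at $\ell_\infty$-distance $i$ from $\beta$. So the total weight of all $\alpha\ne\beta$ is at most
\[
\lambda\sum_{i\ge1}8i\cdot32^{-i}=\frac{256}{961}\,\lambda<\frac\lambda2.
\]

Now consider the four points $(\pm32^{-s},\pm32^{-t})$. The product of the signs of the monomial $q_\beta\y^\beta$ at these points is $+1$, while the product of their labels is $-1$. So at one of them the monomial has the wrong sign, and there $-\AND(\y)q(\y)\ge\lambda/2$. Finally, $q$ has at most $K^2$ coefficients, so $\lambda\ge32^{-HK}\|q\|/K^2$. This proves the first claim.

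If $\AND\cdot q>0$ almost everywhere, then $\AND\cdot q\ge0$ on $Y$ by continuity. We have just ruled this out for every degree, so $r(\AND)=\infty$.
\end{proof}

The next proposition is the common source of Theorem~\ref{thm:margin} and of all our applications.

\begin{proposition}[Two Halfspaces on a Product of Spheres]\label{prop:two}
There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, let $\log n\le L\le3n$, and let $\X=(\Sph^{n-1})^2$. Suppose that $a,b:\X\to\R^R$ are Borel maps with finite range such that
\[
\AND(\vu(\x,\w))\,\langle a(\x),b(\w)\rangle>0\qquad\text{whenever }|\x_1\cdot\w_1|,\ |\x_2\cdot\w_2|\ge2^{2-L}.
\]
Then $R\ge(6n/L)^{cL}$.
\end{proposition}

\begin{proof}
Since $L\ge\log n_0$, we may assume that $L$ exceeds any given constant. Set
\[
m=\lfloor L/2^{22}\rfloor,\qquad K=2m,\qquad H=\lfloor(L-2)/20\rfloor,\qquad\rho=32^{-3H}.
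\]
Then $L/2^{23}\le m$, $K\le(n-3)/2$, and $H\ge\max(4K,\,L/40,\,7)$. Let $Y$ be the obstruction of Lemma~\ref{lem:quadrant}. Every coordinate of every point of $\rho Y$ has magnitude at least $32^{-4H}=2^{-20H}\ge2^{2-L}$. So \eqref{eq:signs} holds, and Proposition~\ref{prop:lift} applies.

We bound the two terms of $\eps$. Using $2K^2\le2^{2K}$, the first term satisfies
\[
\kappa B^K\rho^{K-m+1}\le2^{10K}\cdot32^{HK}\cdot32^{-3HK/2}\le2^{-HK}\le2^{-Lm/20}\le n^{-m/20}\le\Big(\frac L{6n}\Big)^{m/20}.
\]
The second term is $(2^{18}m/n)^{m/2}\le(L/(6n))^{m/2}$. Therefore $R\ge\frac1{12}(6n/L)^{m/20}$. Since $6n/L\ge2$ and $m$ is large, this is at least $(6n/L)^{m/40}\ge(6n/L)^{cL}$ with $c=2^{-29}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
The upper bound is proved in Appendix~\ref{app:upper}. For the lower bound let $n=\lfloor d/2\rfloor$, so that $\log n\le L\le d\le3n$. Embed $\X=(\Sph^{n-1})^2$ in $\Ball_d$ by $\iota(\x)=(\x_1,\x_2)/\sqrt2$. For $\w\in\X$, let $f_\w\in\Htwo$ be the intersection of the open halfspaces through the origin with normals $(\w_1,0)$ and $(0,\w_2)$. Then $f_\w(\iota(\x))=\AND(\vu(\x,\w))$.

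Partition $\X$ into finitely many Borel cells of diameter at most $\gamma$, and write $\bar\x$ and $\bar\w$ for fixed representatives of the cells of $\x$ and $\w$. Let $S_{\bar\w}$ be the finite set of those points $\iota(\bar\x)$ that are at distance more than $\gamma$ from both hyperplanes of $f_{\bar\w}$. These points have margin $\gamma$ for $f_{\bar\w}$, so it suffices to prove the following statement.
\begin{itemize}
\item[$(\ast)$] Let $\phi:\Ball_d\to\R^R$. Suppose that for every representative $\bar\w$ there is a vector $\psi_{\bar\w}$ with $f_{\bar\w}(\z)\langle\phi(\z),\psi_{\bar\w}\rangle>0$ for all $\z\in S_{\bar\w}$. Then $R\ge(2d/L)^{cL}$.
\end{itemize}
Suppose that $|\x_i\cdot\w_i|\ge4\gamma$ for $i=1,2$. Passing to representatives changes each inner product by at most $2\gamma$. So the signs are unchanged, and $\iota(\bar\x)$ is at distance at least $\sqrt2\,\gamma$ from both hyperplanes of $f_{\bar\w}$. Hence the maps $a(\x)=\phi(\iota(\bar\x))$ and $b(\w)=\psi_{\bar\w}$ satisfy the hypothesis of Proposition~\ref{prop:two}. We conclude that $R\ge(6n/L)^{cL}\ge(2d/L)^{cL}$.
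\end{proof}

\section{Applications and Connections with Other Models}

The first two applications use the same rounding. For a unit vector $\vv\in\R^n$ and an integer $\ell\ge1$, let $\widetilde\vv\in\mathbb Z^n$ be $2^\ell\vv$ with each coordinate rounded toward zero. Then $\|\widetilde\vv\|_2\le2^\ell$, and $2^{-2\ell}\,\widetilde\x_i\cdot\widetilde\w_i$ differs from $\x_i\cdot\w_i$ by at most $2\sqrt n\,2^{-\ell}$. If $L'\ge\log n$ is an integer and $\ell=2L'$, this error is less than $2^{2-L'}$. Therefore
\begin{equation}\label{eq:round}
\sign(\widetilde\x_i\cdot\widetilde\w_i)=\sign(\x_i\cdot\w_i)\qquad\text{whenever }|\x_i\cdot\w_i|\ge2^{2-L'}.
\end{equation}
We write each coordinate of $\widetilde\vv$ as $-2^\ell+\sum_{h=0}^{\ell+1}2^hz_h$, using $\ell+2$ bits $z_h$.

\paragraph{Unbounded-Error Communication}
The two problems are signs of inner products of integer vectors.

\begin{proof}[Proof of Corollary~\ref{cor:upp}]
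Let $L'=n$ and $\ell=2n$. Alice holds $x_1,x_2\in\mathbb Z^n$ and Bob holds $w_1,w_2\in\mathbb Z^n$, with each coordinate given by $\ell+2$ arbitrary bits as above. Each input has $N=2n(2n+2)$ bits; other lengths are handled by padding. Let $F_i=\sign(x_i\cdot w_i-1/2)$ for $i=1,2$. Each $F_i$ has sign-rank at most $n+1$.

Suppose that $F_1\wedge F_2$ has sign-rank $R$. Factor a matrix of rank $R$ with these signs, and compose its row and column vectors with the rounding map. By \eqref{eq:round}, the resulting maps satisfy the hypothesis of Proposition~\ref{prop:two} with parameter $L'$. So $R\ge6^{cn}=2^{\Omega(\sqrt N)}$. The corollary now follows from the characterization of $\UPP$ in~\cite{PS86}.
\end{proof}

\paragraph{Learning over the Hypercube}
For fixed $\widetilde\w_i$, the inner product $\widetilde\x_i\cdot\widetilde\w_i$ is an affine function of the bits of $\widetilde\x_i$. So the same construction consists of Boolean halfspaces.

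\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Let $n=\lfloor N/L\rfloor$, $L'=\lfloor L/8\rfloor$ and $\ell=2L'$. Then $\log n\le L'\le3n$, and the pair $(\widetilde\x_1,\widetilde\x_2)$ is encoded by $2n(\ell+2)\le N$ bits. As a function of these bits, $\widetilde\x_i\cdot\widetilde\w_i$ has integer weights of magnitude at most $2^{2\ell+1}\le2^L$. Its constant term is an integer of magnitude at most $n2^{2\ell}\le2^{5L'}\le2^L$. So the concept $\AND(\widetilde\x_1\cdot\widetilde\w_1,\widetilde\x_2\cdot\widetilde\w_2)$ belongs to the class for every $\w$. By \eqref{eq:round} and Proposition~\ref{prop:two}, the class has dimension complexity at least $(6n/L')^{cL'}\ge(2N/L^2)^{cL/16}$.
\end{proof}

\paragraph{Smoothed Learning}
Here we use the fact that the lower bound is witnessed by finite sets of examples.

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
By $(\ast)$, there is a concept $f=f_{\bar\w}$ such that no vector has positive inner product with all of the vectors $f(\z)\phi(\z)$, $\z\in S_{\bar\w}$. This set is finite, so by the separating hyperplane theorem its convex hull contains $0$. The coefficients of the convex combination define a distribution $D$ on $S_{\bar\w}$, labeled by $f$, with $\E_D[y\,\phi(\x)]=0$.

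Every point in the support of $D$ is at distance more than $\gamma$ from both hyperplanes of $f$. The Gaussian perturbation crosses each hyperplane with probability at most $e^{-\gamma^2/(2\sigma^2)}$, which gives the bound on $\opt_\sigma$. The last claim is Jensen's inequality.
\end{proof}

\paragraph{Arbitrary Functions of Halfspaces}
Finally, our results identify all the ways of combining halfspaces that keep the dimension complexity small.

\begin{corollary}[A Dichotomy]\label{cor:dichotomy}
Fix $F:\{\pm1\}^k\to\{\pm1\}$, and let $\F$ be the class of concepts $F(h_1,\dots,h_k)$, where $h_1,\dots,h_k$ are affine halfspaces in $\R^d$. If $F(\z)=\pm\prod_{i\in S}z_i$ for some $S\subseteq[k]$, then $\dc(\F)\le\binom{d+|S|}{|S|}$. For every other $F$ we have $\dc(\F)\ge2^{\Omega(d)}$.
\end{corollary}

\begin{proof}
In the first case, multiply the affine forms of the halfspaces indexed by $S$. In the second case $F$ has degree at least two over $\mathbb F_2$, so one of its second discrete derivatives is nonzero at some point. This gives two inputs, and a setting of the others, on which $F$ takes one of its values exactly once. The restricted function is a conjunction, up to negating the inputs and the output. We fix the other inputs by choosing halfspaces that are constant on $\Ball_d$. Thus $\dc(\F)\ge\dc(\Htwo)$.
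\end{proof}

\section{Conclusion and Open Problems}

We have shown that, for concepts of low intrinsic dimension, arbitrary features are at most polynomially more efficient than monomials as long as their number is subexponential. For intersections of two halfspaces this gives an exponential lower bound, the optimal dependence on the margin down to $2^{-d}$, and the failure of closure under intersection for $\UPP^{cc}$. We close with three questions that we do not resolve.

First, is $\dc(\Htwo)$ finite at all, for example in the plane? A closely related question is raised by Hatami, Hatami, Pires, Tao and Zhao~\cite{HHPTZ22}. Their results indicate that arguments based on Forster's theorem, ours included, cannot give an unbounded lower bound in a fixed dimension.

Second, what is the right answer over $\{0,1\}^N$? It lies between $2^{\Omega(\sqrt N)}$ and $2^N$. For monomials it is $2^{\Theta(N)}$ when all monomials up to a given degree are used~\cite{She13b}.

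Third, can $\Htwo$ be PAC learned in polynomial or quasi-polynomial time? Our results show that such an algorithm cannot come from an exact linearization that is fixed in advance. They do not rule out features built from the data, or randomized features that err on a small fraction of the examples.

\appendix

\section{Details of Section 3}

\subsection{Proof of Lemma~\ref{lem:legendre}}\label{app:legendre}

The case $\ell=0$ is Fact~\ref{fact:harmonics}(2), and the derivative vanishes if $j<\ell$. So assume $1\le\ell\le j$. Applying Fact~\ref{fact:harmonics}(3) $\ell$ times gives
\[
\frac{P_{j,n}^{(\ell)}(u)}{\ell!}=\binom j\ell\,\prod_{i=0}^{\ell-1}\frac{j+n+i-2}{n+2i-1}\cdot P_{j-\ell,\,n+2\ell}(u).
\]
Since $\ell\le n-1$ and $\ell\le j$, each factor of the product is at most $1+j/(n-1)\le2j/\ell$. The product is therefore at most $2^\ell(j/\ell)^\ell\le2^\ell\binom j\ell$.

Let $Z$ be the random variable of Fact~\ref{fact:harmonics}(2) in dimension $n+2\ell$, and put $s=|u+\mathrm i\sqrt{1-u^2}\,Z|^{1/2}$. Then $s\in[0,1]$, and
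\[
|P_{j-\ell,\,n+2\ell}(u)|\le\E\big[s^{2(j-\ell)}\big],
\qquad
1-s\ge\frac{1-s^4}4=\frac{(1-u^2)(1-Z^2)}4\ge\frac3{16}(1-Z^2).
\]
The binomial theorem gives $\binom j\ell s^{j-\ell}(1-s)^\ell\le1$. Hence
\[
\frac{|P_{j,n}^{(\ell)}(u)|}{\ell!}\le2^\ell\,\E\bigg[\Big(\binom j\ell s^{j-\ell}\Big)^2\bigg]\le2^\ell\,\E\big[(1-s)^{-2\ell}\big]\le2^\ell\Big(\frac{16}3\Big)^{2\ell}\E\big[(1-Z^2)^{-2\ell}\big].
\]
The variable $1-Z^2$ has the distribution $\mathrm{Beta}(\theta,1/2)$ with $\theta=(n+2\ell-2)/2$. The assumption $\ell\le(n-3)/2$ says that $\theta-2\ell\ge1/2$. So
\[
\E\big[(1-Z^2)^{-2\ell}\big]=\prod_{i=1}^{2\ell}\frac{\theta-i+1/2}{\theta-i}\le4^\ell.
\]
Altogether, $|P_{j,n}^{(\ell)}(u)|/\ell!\le(2048/9)^\ell\le B^\ell$. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:margin}}\label{app:upper}

We include the construction of \cite{New64,BRS95,KOS04}, adapted to our notion of margin. Let $f\in\Htwo$ be the intersection of the halfspaces $\w_i\cdot\x>\theta_i$ for $i=1,2$, where the $\w_i$ are unit vectors. The argument is the same for closed halfspaces. Let $\theta_i'$ be the point of $[-2,2]$ nearest to $\theta_i$, and put $t_i=\w_i\cdot\x-\theta_i'-\gamma/2$. For $\x\in\Ball_d$ we have $|t_i|\le4$. If $f(\x)=1$ and $\x$ has margin $\gamma$, then $t_1,t_2\ge\gamma/2$. If $f(\x)=-1$, then $t_i\le-\gamma/2$ for some $i$.

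Define
\[
A(t)=\prod_{h=-2}^{L+1}(t+2^{-h})^2,\qquad C(t)=A(t)+A(-t).
\]
Then $C(t)>0$ and $0\le A(t)\le C(t)$ for all real $t$. If $\gamma/2\le t\le4$, then $t/2\le2^{-h}\le t$ for some $h$ in the product. For this $h$ we have $|t-2^{-h}|\le(t+2^{-h})/3$, and so $A(-t)\le A(t)/9$. It follows that $A/C\ge9/10$ on $[\gamma/2,4]$ and $A/C\le1/10$ on $[-4,-\gamma/2]$.

Consequently the polynomial $2A(t_1)A(t_2)-C(t_1)C(t_2)$ has the sign of $f$ at every point of $\Ball_d$ with margin $\gamma$. Its degree in $\x$ is at most $4(L+4)\le20L$. Taking all monomials of degree at most $20L$ as features, and using $L\le d$, we get
\[
\dc_\gamma(\Htwo)\le\binom{d+20L}{20L}\le\Big(\frac{e(d+20L)}{20L}\Big)^{20L}\le(4d/L)^{20L}\le(2d/L)^{40L}.
\]
This completes the proof of Theorem~\ref{thm:margin}. \qed

\end{document}
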